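\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{A short convergence proof of the semi-smooth Newton method for convex quadratic programming over a simplicial cone\thanks{{\it AMS Subject Classification.} Primary 90C33; Secondary 90C20. {\it Key words and phrases.} Semi-smooth Newton method, simplicial cone, piecewise linear system.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper a theorem of Barrios, Ferreira and N\'emeth is given a short proof. The theorem concerns the global $Q$-linear convergence of a semi-smooth Newton method for minimizing a convex quadratic function over a simplicial cone. It is shown that one elementary inequality for the Newton map gives the existence of a solution, its uniqueness and the rate of convergence, together with finite termination. The hypotheses and the convergence factor are those of the original theorem. The proof uses no fixed point theorem, no bound on an inverse matrix and no nonsmooth calculus.
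\end{abstract}

\section{Introduction}

Our aim is to prove the main result of Barrios, Ferreira and N\'emeth \cite[Theorem 3]{BFN} from a single inequality. Minimizing a strictly convex quadratic function over a simplicial cone is a problem that includes projection onto such a cone. It reduces to a piecewise linear equation of the form $Ex^++x+q=0$. The result of \cite{BFN}, stated below as Theorem~\ref{th:main}, says that the semi-smooth Newton method \cite{QiSun} for this equation is always well defined, and that it converges from every starting point with factor $\|E\|/(1-\|E\|)$ if $\|E\|<1/2$.

Iterations of this kind were studied by Brugnano and Casulli \cite{BC} for piecewise linear systems, by Mangasarian \cite{Man} for absolute value equations, and by Ferreira and N\'emeth \cite{FN} for projection onto simplicial cones. Besides the original proof of the theorem we know of two later ones, \cite[Theorems 2 and 4]{BBFN} and, for general closed convex cones, \cite[Theorems 3.2 and 4.2]{ABH}. Both are written for nonsingular $E$, and the one in \cite{BBFN} is the most elementary. All three proofs obtain convergence in the same stages:
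\begin{enumerate}
\item a solution is produced by applying the contraction mapping principle to an auxiliary map, $x\mapsto -Ex^+-q$;
\item the inverse of the Newton matrix is bounded by Banach's lemma;
\item the linearization error is bounded, by integrating a generalized Jacobian in \cite{BFN}, componentwise in \cite{BBFN}, and by Clarke's mean value theorem in \cite{ABH};
\item the two bounds are inserted in the error recursion of Newton's method.
\end{enumerate}

We work instead with the Newton map $N$ alone. It takes finitely many values and is in general discontinuous. Even so, a subtraction and the triangle inequality show that it contracts every pair $x,y$ for which $N(y)\in\{x,y\}$ (Lemma~\ref{le:key}). These pairs suffice. The case $N(y)=x$ says that the Newton steps shrink, so one of them is zero and a solution exists. The case $N(y)=y$ gives the rate and the uniqueness.

Several ingredients come from earlier work. Lemma~\ref{le:ns} and its proof are those of \cite[Lemma 5]{FN}, and Proposition~\ref{pr:opt} is \cite[Proposition 1]{BFN}, checked here by the usual expansion of a quadratic. The observation on signs in Lemma~\ref{le:key} also underlies \cite[Lemma 1]{BBFN}. The shrinking of the steps is closely related to the shrinking of the residuals in \cite[Proposition 5.1]{GBRS}, where a root is taken as given. Counting sign patterns is a familiar route to finite termination, see e.g.\ \cite[Theorem 3]{BBFN}. What we have not found elsewhere is that the estimates for the steps and for the errors are one inequality, which can replace all four stages above.

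Section~\ref{sec:not} sets the notation. Section~\ref{sec:qp} states the quadratic program, Section~\ref{sec:eq} relates it to the piecewise linear equation, and Section~\ref{sec:newton} contains the theorem and its proof. Section~\ref{sec:conc} has some closing comments.

\subsection{Notations and auxiliary facts}\label{sec:not}

We write $\langle\cdot,\cdot\rangle$ for the standard inner product of $\R^n$, $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $I$ for the identity matrix and $\R^n_+$ for the nonnegative orthant. Subscripts denote components and superscripts number the iterates. The vectors $x^+$ and $x^-$ have components $\max\{x_i,0\}$ and $\max\{-x_i,0\}$, so that $x=x^+-x^-$ and $\langle x^+,x^-\rangle=0$. Finally,
\[
P(x):=\diag(\sgn(x^+))
\]
is the diagonal matrix whose $i$-th diagonal entry is $1$ if $x_i>0$ and $0$ otherwise. Thus $P(x)x=x^+$ and $\|P(x)w\|\le\|w\|$ for all $x,w\in\R^n$.

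\section{Quadratic programming over a simplicial cone}\label{sec:qp}

Throughout, $Q\in\R^{n\times n}$ is symmetric positive definite, $A\in\R^{n\times n}$ is nonsingular, $b\in\R^n$ and $c\in\R$. We put
\[
M:=A^\top QA,\qquad E:=M-I,\qquad \rho:=\|E\|,
\]
and note that $M$ is symmetric positive definite.

\begin{problem}[quadratic program]\label{prob:qp}
Minimize $f(x):=\frac12x^\top Qx+x^\top b+c$ over the simplicial cone $A\R^n_+:=\{Av: v\in\R^n_+\}$.
\end{problem}

\subsection{The associated semi-smooth equation}\label{sec:eq}

\begin{problem}[semi-smooth equation]\label{prob:eq}
Find $u\in\R^n$ such that
\begin{equation}\label{eq:eq}
Eu^++u+A^\top b=0.
\end{equation}
\end{problem}

\begin{proposition}\label{pr:opt}
For any solution $u$ of Problem~\ref{prob:eq}, the point $Au^+$ is the unique solution of Problem~\ref{prob:qp}.
\end{proposition}
\begin{proof}
Equation \eqref{eq:eq} says that $A^\top(QAu^++b)=u^-$. Let $v\in\R^n_+$ with $h:=v-u^+\ne0$. Then
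\[
f(Av)-f(Au^+)=\langle u^-,h\rangle+\tfrac12\langle Mh,h\rangle>\langle u^-,h\rangle=\langle u^-,v\rangle\ge0.
\]
\end{proof}

\subsection{Semi-smooth Newton method}\label{sec:newton}

The semi-smooth Newton method for Problem~\ref{prob:eq} is the iteration
\begin{equation}\label{eq:newton}
x^{k+1}=N(x^k),\qquad\text{where}\quad N(x):=-\bigl(EP(x)+I\bigr)^{-1}A^\top b.
\end{equation}
We state the theorem first, and then give the two lemmas that its proof needs.

\begin{theorem}[Barrios, Ferreira and N\'emeth]\label{th:main}
Iteration \eqref{eq:newton} is well defined for every $x^0\in\R^n$. If in addition $\rho=\|A^\top QA-I\|<1/2$, then Problem~\ref{prob:eq} has exactly one solution $u$, and $\{x^k\}$ converges $Q$-linearly to it, with
\begin{equation}\label{eq:rate}
\|u-x^{k+1}\|\le\frac{\rho}{1-\rho}\,\|u-x^k\|,\qquad k=0,1,\ldots.
\end{equation}
In that case $Au^+$ is the solution of Problem~\ref{prob:qp}.
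\end{theorem}

\begin{lemma}\label{le:ns}
For every $x\in\R^n$ we have $\det(EP(x)+I)>0$.
\end{lemma}
\begin{proof}
The $i$-th column of $EP(x)+I$ is that of $M$ if $x_i>0$, and that of $I$ otherwise. Expanding along the latter columns leaves a principal minor of $M$ (equal to $1$ if empty), which is positive because $M$ is positive definite.
\end{proof}

Hence $N(x)$ is defined for every $x$, and it is the only vector satisfying
\begin{equation}\label{eq:N}
EP(x)N(x)+N(x)+A^\top b=0.
\end{equation}
Since $P(x)x=x^+$, the fixed points of $N$ are exactly the solutions of Problem~\ref{prob:eq}.

\begin{lemma}\label{le:key}
If $x,y\in\R^n$ and $N(y)\in\{x,y\}$, then
\[
(1-\rho)\,\|N(x)-N(y)\|\le\rho\,\|x-y\|.
\]
\end{lemma}
\begin{proof}
Put $w:=N(x)-N(y)$ and $r:=(P(x)-P(y))N(y)$. Subtracting \eqref{eq:N} at $y$ from \eqref{eq:N} at $x$ gives
\[
w=-E\bigl(P(x)w+r\bigr).
\]
We have $r_i=0$ unless exactly one of $x_i,y_i$ is positive. In that case $|r_i|$, being $|x_i|$ or $|y_i|$, is at most $|x_i|+|y_i|=|x_i-y_i|$. So $\|r\|\le\|x-y\|$, and therefore $\|w\|\le\rho\,(\|w\|+\|x-y\|)$.
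\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The first assertion follows from Lemma~\ref{le:ns}. Now let $\rho<1/2$, so that $\theta:=\rho/(1-\rho)<1$.

There are only $2^n$ matrices $P(x)$, so $\{x^k\}$ has finitely many distinct terms. Hence it has a shortest step $x^{m+1}-x^m$. Lemma~\ref{le:key} with $y=x^m$ and $x=N(y)$ gives
\[
\|x^{m+1}-x^m\|\le\|x^{m+2}-x^{m+1}\|\le\theta\,\|x^{m+1}-x^m\|.
\]
This step is therefore zero. Thus $u:=x^m$ is a fixed point of $N$, that is, a solution of Problem~\ref{prob:eq}.

Since $N(u)=u$, Lemma~\ref{le:key} with $y=u$ gives
\[
\|N(x)-u\|\le\theta\,\|x-u\|\qquad\text{for all }x\in\R^n.
\]
For $x=x^k$ this is \eqref{eq:rate}, and for a fixed point $x$ it forces $x=u$. The last assertion is Proposition~\ref{pr:opt}.
\end{proof}

The following remark and example complement the theorem and play no part in its proof.

\begin{remark}\rm
The proof shows that $x^k=u$ for all $k\ge m$, so the method terminates finitely (compare \cite[Corollary 9]{Guo} for absolute value equations). Moreover, whatever the value of $\rho$, the range of $N$ is finite. So $\{x^k\}$ is bounded and each of its accumulation points has the form $N(\hat x)$, as was shown by a compactness argument in \cite[Proposition 4]{BFN}.
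\end{remark}

\begin{example}\rm
The factor in \eqref{eq:rate} cannot be lowered. Take $n=1$, $A=b=1$ and $Q=1-\rho$ with $0<\rho<1$. Then $u=-1$, and any $x^0>0$ gives $x^1=-1/(1-\rho)$. Hence
\[
\frac{|u-x^1|}{|u-x^0|}=\frac{\rho}{1-\rho}\cdot\frac1{1+x^0},
\]
which tends to $\rho/(1-\rho)$ as $x^0\downarrow0$. In particular, the smaller factor $\rho$ stated for positive definite $M$ in the preprint version of \cite[Theorem 4.3]{ABH} requires a further hypothesis. The argument indicated there applies when $M-I$ is positive definite.
\end{example}

\section{Conclusions}\label{sec:conc}

We have derived the theorem of \cite{BFN}, with its sharp factor, from the fact that the Newton map has finite range and contracts the pairs $x,y$ with $N(y)\in\{x,y\}$. The solution is found among the iterates, so no limit is needed to construct it. The only special property of the Euclidean norm used in Lemma~\ref{le:key} is that $\|v\|\le\|w\|$ whenever $|v_i|\le|w_i|$ for all $i$. The same proof therefore gives Theorem~\ref{th:main} for every norm with this property, such as a weighted $\ell_p$ norm, with $\rho$ the induced norm of $A^\top QA-I$.

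\end{document}
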